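\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\title{An elementary proof of the Ostrowski and Brauer type theorems for
matrices over a quaternion division algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short proof is given of the Ostrowski type theorem stated by Ahmad
and Ali: for $\gamma\in[0,1]$, each left eigenvalue $\lambda$ of a quaternionic
matrix $(a_{ij})$ satisfies $|\lambda-a_{ii}|\le r_i^{\gamma}c_i^{1-\gamma}$ for
some $i$, where $r_i$ and $c_i$ are the deleted absolute row and column sums.
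The H\"older inequality of the classical proof is replaced by the fact that a
weighted geometric mean of two positive numbers is at least their minimum. No
value of $\gamma$ and no zero row or column needs separate treatment. The same
estimate gives the sharper Brauer type theorem for matrices of order at least
two, and it gives both theorems for right eigenvalues when the diagonal is real.
\end{abstract}

\noindent{\bf Keywords.} Quaternionic matrix; left and right eigenvalues;
Ostrowski type theorem; Brauer type theorem.

\noindent{\bf AMS subject classification.} 15A18; 15A42; 15B33.

\section{Introduction}

This note is concerned with the Ostrowski and Brauer type localization theorems
for quaternionic matrices. Their complex originals go back to \cite{br47,os51}
and are treated in the books \cite{hj,va}. Over the quaternions one has to
distinguish left from right eigenvalues. Gerschgorin type theorems for both kinds
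are given in \cite{zh07}, a Brauer type theorem for left eigenvalues in
\cite{wu08}, and Ostrowski and Brauer type theorems for right eigenvalues of
matrices with real diagonal in \cite{zou12}.

Let $A=(a_{ij})$ be an $n\times n$ quaternionic matrix, let
$r_i:=\sum_{j\ne i}|a_{ij}|$ and $c_i:=\sum_{j\ne i}|a_{ji}|$, and let
$\gamma\in[0,1]$. The main theorem of Ahmad and Ali \cite[Theorem 3.3]{aa} says
that the balls $\{z:|z-a_{ii}|\le r_i^{\gamma}c_i^{1-\gamma}\}$ cover the left
eigenvalues of $A$. For $n\ge2$ it is sharpened to ovals of Cassini in
\cite[Theorem 3.8]{aa}. The argument given there multiplies a row estimate by a
column estimate at the same index, and such an index need not exist (see
Section \ref{s3}). The statements are nevertheless true. The simplest valid
proof of the first one that we know of is Ostrowski's, by the H\"older inequality
(\cite{os51}, \cite[Theorem 6.4.1]{hj}). It involves only moduli, so it carries
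over to quaternions.

We prove both theorems from one chain of inequalities. The eigenvalue equation
is iterated $k$ times, which produces a sum over walks. Along each walk, the
product of the radii is at least the product of the row sums or at least the
product of the column sums. Allowing for both possibilities costs a factor $2$,
independent of $k$, whereas an eigenvalue outside the balls would make the sum
decay geometrically. The proof quotes no earlier result and uses no convexity
inequality.

The ingredients have precedents. Removing a constant factor by passing to high
powers is the tensor power trick, which Tao \cite{tao} illustrates on
inequalities of H\"older type. Our comparison of walk sums is a crude form of the
log-convexity of the Perron root, due to Kingman \cite{ki}; see also \cite{ko}.
Products of row and column sums along circuits and paths appear in the work of
Brualdi \cite{bru} and Kolotilina \cite{k04,k06}. What we offer is the proof, for
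which we know no earlier source, and not the inclusion sets.

Section \ref{s2} fixes the notation, and Section \ref{s3} contains the proofs.
Section \ref{s4} compares them with the classical argument. Section \ref{s5}
gives a summary.

\section{Preliminaries}\label{s2}

{\bf Notation:} We write $\HH$ for the real quaternions and $M_n(\HH)$ for the
$n\times n$ matrices over $\HH$. The modulus satisfies $|pq|=|p||q|$ and
$|p+q|\le|p|+|q|$, and real numbers commute with all quaternions. Given
$A=(a_{ij})\in M_n(\HH)$ and $\gamma\in[0,1]$, put $b_{ij}:=|a_{ij}|$ for
$i\ne j$ and $b_{ii}:=0$. Then, with the convention $0^0=1$,
\[
r_i=\sum_j b_{ij},\qquad c_i=\sum_j b_{ji},\qquad
g_i:=r_i^{\gamma}c_i^{1-\gamma}.
\]
The balls and the ovals of Cassini in question are
\[
T_i(A):=\{z\in\HH:|z-a_{ii}|\le g_i\},\qquad
K_{ij}(A):=\{z\in\HH:|z-a_{ii}|\,|z-a_{jj}|\le g_ig_j\}\quad(i\ne j).
\]

\begin{definition}
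A quaternion $\lambda$ is a left $($respectively, right$)$ eigenvalue of $A$ if
$Ax=\lambda x$ $($respectively, $Ax=x\lambda)$ for some $0\ne x\in\HH^n$. The sets
of these eigenvalues are $\Lambda_l(A)$ and $\Lambda_r(A)$.
\end{definition}

\section{Location of the left and right eigenvalues of quaternionic
matrices}\label{s3}

The row and column forms of Gerschgorin's theorem cannot be combined index by
index. For instance, $\lambda=2$ is an eigenvalue of
$\left[\begin{smallmatrix}0&4\\1&0\end{smallmatrix}\right]$, and
$|\lambda-a_{ii}|\le r_i$ holds only for $i=1$, while $|\lambda-a_{ii}|\le c_i$
holds only for $i=2$. The following lemma combines rows and columns along walks
instead.

\begin{lemma}\label{key}
Let $A\in M_n(\HH)$ and $\gamma\in[0,1]$. Suppose that $d_1,\dots,d_n\ge0$ and
$0\ne x\in\HH^n$ satisfy
\begin{equation}\label{sub}
d_i|x_i|\le\sum_j b_{ij}|x_j|,\qquad 1\le i\le n.
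\end{equation}
Then {\rm(a)} $d_i\le g_i$ for some $i$, and {\rm(b)} if $n\ge2$, then
$d_id_j\le g_ig_j$ for some $i\ne j$.
\end{lemma}

\begin{proof}
(a) Suppose not. Then all $d_i>0$, and there is $\theta\in(0,1)$ with
$g_i\le\theta d_i$ for all $i$. Scale $x$ so that $\max_i|x_i|=1$. For $k\ge0$ and
$w\in\{d,g,r,c\}$, put
\[
S_k(w):=\sum_{i_0,\dots,i_{k+1}}
\frac{b_{i_0i_1}b_{i_1i_2}\cdots b_{i_ki_{k+1}}}{w_{i_1}\cdots w_{i_k}},
\]
omitting the terms with zero numerator. In the remaining terms $r$ and $c$ are
positive at $i_1,\dots,i_k$, so no denominator vanishes. We claim that
\begin{equation}\label{chain}
0<\sum_i d_i|x_i|
\overset{\rm(i)}{\le}S_k(d)
\overset{\rm(ii)}{\le}\theta^kS_k(g)
\overset{\rm(iii)}{\le}\theta^k\bigl(S_k(r)+S_k(c)\bigr)
\overset{\rm(iv)}{\le}2\theta^k\sum_{i,j}b_{ij},
\end{equation}
which is absurd for large $k$.
\begin{itemize}
\item[(i)] Sum \eqref{sub} over $i$. On the right, substitute
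$|x_i|\le\sum_j b_{ij}|x_j|/d_i$ a total of $k$ times, and then use
$|x_{i_{k+1}}|\le1$.
\item[(ii)] In each term,
$g_{i_1}\cdots g_{i_k}\le\theta^kd_{i_1}\cdots d_{i_k}$.
\item[(iii)] In each term, put $R:=r_{i_1}\cdots r_{i_k}$ and
$C:=c_{i_1}\cdots c_{i_k}$. Then
$g_{i_1}\cdots g_{i_k}=R^{\gamma}C^{1-\gamma}\ge\min\{R,C\}$, so its reciprocal
is at most $1/R+1/C$.
\item[(iv)] For $k\ge1$, summing over the last index $i_{k+1}$ cancels $r_{i_k}$,
so $S_k(r)\le S_{k-1}(r)$. Summing over the first index $i_0$ cancels $c_{i_1}$,
so $S_k(c)\le S_{k-1}(c)$. Finally, $S_0(r)=S_0(c)=\sum_{i,j}b_{ij}$.
\end{itemize}

(b) Suppose not. Again all $d_i>0$, and there is $\theta\in(0,1)$ with
$g_ig_j\le\theta^2d_id_j$ for all $i\ne j$. Consecutive indices in a term of $S_k$
are distinct, because $b_{ii}=0$. Hence (ii) holds for even $k$, by grouping the
indices as $(i_1,i_2),(i_3,i_4),\dots$. The other steps do not involve $\theta$, so
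\eqref{chain} holds for all even $k$, a contradiction.
\end{proof}

The main theorem, \cite[Theorem 3.3]{aa}, is now immediate.

\begin{theorem}[Ostrowski type theorem for left eigenvalues]\label{left}
For every $A\in M_n(\HH)$ and every $\gamma\in[0,1]$,
\[
\Lambda_l(A)\subseteq\bigcup_{i=1}^nT_i(A).
\]
\end{theorem}

\begin{proof}
If $Ax=\lambda x$ with $x\ne0$, then
$(\lambda-a_{ii})x_i=\sum_{j\ne i}a_{ij}x_j$. Taking moduli gives \eqref{sub} with
$d_i=|\lambda-a_{ii}|$, and Lemma \ref{key}(a) applies.
\end{proof}

We turn to right eigenvalues. The second assertion below is
\cite[Theorem 3.4]{aa}.

\begin{theorem}\label{right}
Let $A\in M_n(\HH)$, $\gamma\in[0,1]$ and $\lambda\in\Lambda_r(A)$. Then
$\rho\lambda\rho^{-1}\in\bigcup_iT_i(A)$ for some $0\ne\rho\in\HH$. If all $a_{ii}$
are real, then $\lambda\in\bigcup_iT_i(A)$.
\end{theorem}

\begin{proof}
Let $Ax=x\lambda$ with $x\ne0$. Put $\mu_i:=x_i\lambda x_i^{-1}$ if $x_i\ne0$, and
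$\mu_i:=\lambda$ otherwise. Then $(\mu_i-a_{ii})x_i=\sum_{j\ne i}a_{ij}x_j$, so
\eqref{sub} holds with $d_i=|\mu_i-a_{ii}|$. By Lemma \ref{key}(a),
$\mu_i\in T_i(A)$ for some $i$. If $a_{ii}$ is real, then $\mu_i-a_{ii}$ is similar
to $\lambda-a_{ii}$, and so $d_i=|\lambda-a_{ii}|$.
\end{proof}

Part (b) of the lemma yields \cite[Theorems 3.8 and 3.11]{aa}.

\begin{theorem}[Brauer type theorem]\label{ovals}
Let $A\in M_n(\HH)$ with $n\ge2$, and let $\gamma\in[0,1]$. Then
\[
\Lambda_l(A)\subseteq\bigcup_{i\ne j}K_{ij}(A).
\]
If all $a_{ii}$ are real, the same union contains $\Lambda_r(A)$.
\end{theorem}

\begin{proof}
In both cases the preceding proofs give \eqref{sub} with $d_i=|\lambda-a_{ii}|$.
Apply Lemma \ref{key}(b).
\end{proof}

\begin{corollary}
Let $A\in M_n(\HH)$ and $\gamma\in[0,1]$. If $|a_{ii}|>g_i$ for all $i$, or if
$n\ge2$ and $|a_{ii}||a_{jj}|>g_ig_j$ for all $i\ne j$, then $A$ is invertible.
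\end{corollary}

\begin{proof}
By Theorems \ref{left} and \ref{ovals}, $Ax=0$ forces $x=0$. For a square
quaternionic matrix this is equivalent to invertibility
\cite[Theorem 4.3]{zh97}.
\end{proof}

Some known statements are special cases.
\begin{itemize}
\item For $\gamma=1$, Theorems \ref{left} and \ref{right} give
\cite[Theorems 6 and 7]{zh07}. For $\gamma=0$, Theorems \ref{left} and \ref{ovals}
give the column versions \cite[Theorems 3.2 and 3.7]{aa}, with no use of the
conjugate transpose or the complex adjoint matrix.
\item For $p,q\in(1,\infty)$ with $1/p+1/q=1$ one has
$r_i\le(n-1)^{1/q}(\sum_jb_{ij}^p)^{1/p}$. Thus the generalized balls of
\cite[Theorems 3.15, 3.16 and 3.18]{aa} contain the balls of radius $r_i$, and
those theorems follow from our case $\gamma=1$.
\end{itemize}

The bound $g_ig_j$ in Theorem \ref{ovals} cannot be lowered to
$\min\{r_ir_j,c_ic_j\}$, as is asserted in \cite[Corollary 3.10]{aa}.

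\begin{exam}{\rm
The matrix $\left[\begin{smallmatrix}0&8&0\\0&0&8\\1&0&0\end{smallmatrix}\right]$
has the eigenvalue $\lambda=4$, with eigenvector $[4,2,1]^T$. Here $r=(8,8,1)$ and
$c=(1,8,8)$. For all $i\ne j$ we get
$\min\{r_ir_j,c_ic_j\}=8<16=|\lambda-a_{ii}||\lambda-a_{jj}|$.}
\end{exam}

\section{Comparison with the classical proof}\label{s4}

Ostrowski's argument also starts from \eqref{sub}. For $0<\gamma<1$ it puts
$p=1/(1-\gamma)$ and uses the H\"older inequality to obtain
\[
d_i|x_i|\le r_i^{\gamma}\Bigl(\sum_jb_{ij}|x_j|^p\Bigr)^{1/p}.
\]
One then divides by $r_i^{\gamma}$, raises to the power $p$ and sums over $i$.
The endpoint $\gamma=1$ and the rows with $r_i=0$ have to be handled apart, and
the ovals require a further argument. In Lemma \ref{key} the exponent $p$ and
these exceptional cases are absent, and the ovals come from pairing consecutive
indices. The one step added is the limit $\theta^k\to0$.

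If the H\"older inequality is granted, the classical proof for the balls alone
is about as long as ours. But that inequality is itself a special case of the
theorem, so a proof that quotes it is quoting part of the result.

\begin{exam}{\rm
Let $\alpha_i,\beta_i>0$ $(1\le i\le m)$ with
$\sum_i\alpha_i=\sum_i\beta_i=1$. Put
\[
h_i:=\alpha_i^{\gamma}\beta_i^{1-\gamma},\qquad
t:=\Bigl(\sum_i\alpha_i^{1-\gamma}\beta_i^{\gamma}\Bigr)^{1/2}.
\]
Let $A$ be the matrix, indexed by $0,\dots,m$, whose nonzero entries are
$a_{00}=-t$ and, for $i\ge1$, $a_{ii}=-th_i$, $a_{i0}=\alpha_i$ and
$a_{0i}=\beta_i$. Then $Ax=0$ for $x_0=t$ and $x_i=\alpha_i/h_i$. Moreover,
$g_0=1$ and $g_i=h_i$ for $i\ge1$, so $|a_{ii}|=tg_i$ at every index.
Theorem \ref{left} with $\lambda=0$ gives $t\le1$, that is,
$\sum_i\alpha_i^{1-\gamma}\beta_i^{\gamma}\le1$. This is the H\"older inequality in
normalized form.}
\end{exam}

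\section{Conclusion}\label{s5}

The chain \eqref{chain} proves the Ostrowski type theorem for the left
eigenvalues of every square quaternionic matrix and every $\gamma\in[0,1]$. It
also proves the Brauer type theorem for $n\ge2$, and both theorems for right
eigenvalues when the diagonal is real. Beyond the triangle inequality, it rests
only on $R^{\gamma}C^{1-\gamma}\ge\min\{R,C\}$. Read over the complex numbers, it
proves Ostrowski's original theorems as well.

\end{document}
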